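\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\nac}{\emph{NaC}}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\Top}{Top}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ex}[theo]{Example}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{\large\bfseries Exact decoding of regular expressions from arbitrary CTC outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the search for the most likely path which matches a regular expression in the output of a network trained by Connectionist Temporal Classification (CTC). Strau\ss, Leifert, Gr\"uning and Labahn gave a decoder whose work per arc and position does not depend on the alphabet $\Sigma$, and they stated that it is exact if two conditions hold together. We give an equally fast decoder which is exact if either condition holds. We then drop both conditions. Exact decoding is reduced to $(\min,+)$ matrix products, which lowers the exponent of $|\Sigma|$ in the work per arc and position from $1$ to $0.998$, up to logarithms. A converse reduction shows that, for the table of all prefix scores, the best possible exponent is exactly the exponent of the $(\min,+)$ product minus two. The negative log likelihood can be approximated within $1+\epsilon$ in nearly linear time on every input. We also show that the earlier decoder can fail even if both of its conditions hold.
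\end{abstract}

\section{Introduction}
A recognizer for speech or handwriting returns a probability for every label at every position of its input. Decoding turns these numbers into text. Often the text has a known form, such as a date, an amount or a line which contains a keyword. A regular expression describes this form, and the decoder has to find the most likely label sequence which fits it.

We consider networks trained by CTC \cite{graves}. They have an additional blank label, and one character may occupy several consecutive positions. Such repetitions make character classes like \texttt{[a-z]} expensive. The best character of a class cannot be chosen position by position, since it has to stay the same during a repetition. The usual dynamic program therefore updates one value for each character of each arc of the automaton.

Strau\ss\ et al.\ \cite{strauss} avoid this factor with their RegEx-Decoder, which keeps two prefixes and inspects three labels per arc and position. Their main result \cite[Theorem~7]{strauss} states that nothing is lost if both of the following hold:
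\begin{enumerate}
\item[(C1)] In the most likely feasible path, no character occupies more than two consecutive positions.
\item[(C2)] At every position, at most two characters are more likely than the blank.
\end{enumerate}
This is the closest earlier work, and we know of no later strengthening of its guarantee. We use two of its ideas: two prefixes and three labels suffice to keep neighboring characters distinct, and an unlikely label at the end of a repetition can be replaced by a blank.

Much of the later work on CTC decoding builds on weighted transducers \cite{miao} and pruning. Positions dominated by the blank are skipped in \cite{chen,jung}, and unlikely labels are discarded in \cite{shree}. These rules do not guarantee the best path under a given regular expression. Recently, Liu and Li \cite{liu} gave certificates for keyword and lexicon decisions after the deletion of positions. They reduce the number of positions, while we reduce the work per position.

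For hidden Markov models, the link between decoding and $(\min,+)$ algebra is well known. Cairo et al.\ \cite{cairo} used it to accelerate the Viterbi algorithm. Backurs and Tzamos \cite{backurs} reduced minimum weight triangles and cliques to Viterbi decoding. Their reductions store a graph in the transition weights, whereas our automata are unweighted and may be sparse. Alman and Vassilevska Williams \cite{alman} recently found the first truly subcubic algorithm for the $(\min,+)$ product. We use it as a black box.

In contrast to the RegEx-Decoder, our decoder does not follow a repeated character from one position to the next. It touches a character only where a repetition may begin or end. As a result, either of (C1) and (C2) is enough for exact decoding at the speed of \cite{strauss}. For outputs which satisfy neither, we give two exact algorithms and an approximation scheme, and we relate the remaining dependence on the alphabet to the $(\min,+)$ product in both directions.

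Section~\ref{sec:paths} fixes the notation, and Section~\ref{sec:automata} sets up a recursion on the automaton. The decoders follow in Section~\ref{sec:decoders} and the converse reduction in Section~\ref{sec:limits}. All proofs are collected in the Appendix.

\section{Paths and decoding}\label{sec:paths}
Our notation is close to that of \cite{strauss}. Let $\Sigma$ be a finite alphabet of \emph{characters} and $\Sigma'=\Sigma\cup\{\star\}$ the set of \emph{labels}, numbered in some fixed way. The blank $\star$ is called \nac{} (not a character). The network output is a matrix $Y$ of probabilities $y_{t,l}>0$ with $1\le t\le T$ and $l\in\Sigma'$. A \emph{path} is a sequence $\pi$ of labels, and its probability is $\p(\pi)=\prod_t y_{t,\pi_t}$.

A \emph{run} $(s,t,a)$ of $\pi$ is a maximal interval $[s,t]$ on which $\pi$ equals one character $a\in\Sigma$. The word $\mathcal F(\pi)$ lists the characters of the runs from left to right. Intervals of \nac{}s do not count as runs.

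We work with the nonnegative \emph{costs}
\[
c_{t,l}=\ln\frac{\max_{l'}y_{t,l'}}{y_{t,l}},\qquad c(\pi)=\sum_t c_{t,\pi_t}.
\]
If $\beta$ is the best unconstrained path, then $c(\pi)=\ln(\p(\beta)/\p(\pi))$ for every path of length $T$. Thus, cheapest paths are most likely paths. With $S_a(t)=\sum_{r\le t}c_{r,a}$, a run $(s,t,a)$ costs
\begin{equation}\label{eq:run}
w_a(s,t)=S_a(t)-S_a(s-1).
\end{equation}
The characters which beat the \nac{} and their average number are
\[
B_t=\{a\in\Sigma: y_{t,a}>y_{t,\star}\},\qquad \kappa=\frac1T\sum_{t=1}^T|B_t|.
\]
Condition (C2) says that $|B_t|\le2$ for all $t$. We take the costs as the input and count an arithmetic operation or a comparison of real numbers as one step.

\section{Character classes and finite automata}\label{sec:automata}
\begin{defi}[Automaton]
An \emph{automaton} $N=(Q,E,q_0,F)$ is a directed graph with states $Q$, arcs $E$, an initial state $q_0$ and final states $F$. An arc $e$ is either an $\varepsilon$-arc, which reads nothing, or a \emph{class arc}, which reads one character of a nonempty set $C_e\subseteq\Sigma$. Each distinct class is stored once. We put
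\[
m=|Q|+|E|,\qquad \sigma=|\Sigma|+\sum_{C}|C|,
\]
where the sum is over the distinct classes.
\end{defi}

Nondeterminism and cycles are allowed. Thompson's construction \cite{thompson} turns a regular expression built from alternation, concatenation and Kleene star into an automaton with $m$ linear in its length, where a class counts as one symbol. If the expression uses single characters and a bounded number of larger classes, then $\sigma=\OO(|\Sigma|)$.

A path $\pi$ of length $T$ is \emph{feasible} if $N$ accepts $\mathcal F(\pi)$. We look for a cheapest feasible path $\pi^*$, and we assume that a feasible path exists. More generally, the \emph{prefix score} $V_t(q)$ is the least cost of a path of length $t$ whose word leads from $q_0$ to $q$. These scores are needed, for example, to rate every keyword of a list at every end position. A minimum over the empty set is $\infty$.

\subsection{Adaptation to runs}
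\begin{defi}[Parse]
A \emph{parse} of length $t$ ending in $q$ is a path $\pi$ of length $t$ together with a walk from $q_0$ to $q$ which reads $\mathcal F(\pi)$. Each run of $\pi$ is then read by one class arc of the walk.
\end{defi}

Our decoders differ in the \emph{charge} $g_e(s,t,a)\in[w_a(s,t),\infty]$ which they assign to a run $(s,t,a)$ read by $e$. An infinite charge forbids the run. The charge of a parse is the sum of the charges of its runs and the costs of its \nac{}s. It is never smaller than the cost of the path.

Let $A_t(q,l)$ be the least charge of a parse of length $t$ which ends in $q$ and has last label $l$. We regard $\star$ as the last label of the empty path. So $A_0(q,\star)=0$ if $q$ can be reached from $q_0$ by $\varepsilon$-arcs, and all other values of $A_0$ are $\infty$. For a function $f$ on $\Sigma'$, write $f(\neg a)=\min_{l\ne a}f(l)$. Removing the last run or the last \nac{} from a parse gives
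\begin{align}
R_t(e,a)&:=\min_{1\le s\le t}\big\{A_{s-1}(p,\neg a)+g_e(s,t,a)\big\}\quad\text{for }e=(p,p'),\ a\in C_e,\label{eq:R}\\
A_t(q,a)&=\min\{R_t(e,a): \text{$\varepsilon$-arcs lead from the head of $e$ to $q$}\},\label{eq:Achar}\\
A_t(q,\star)&=c_{t,\star}+\min_l A_{t-1}(q,l).\label{eq:Anac}
\end{align}
Here $R_t(e,l)=\infty$ for $l\notin C_e$, and a sequence of $\varepsilon$-arcs may be empty. The restriction $\neg a$ prevents two runs from merging. This is a semi-Markov recursion (cf.\ \cite{sarawagi}). As in approximate matching \cite{myers}, we keep the $\varepsilon$-arcs to avoid a quadratic number of transitions.

The \emph{summary} of $f$ consists of the two lexicographically smallest pairs $(f(l),l)$, where pairs with infinite value are omitted. It determines $\min_l f(l)$ and every $f(\neg a)$. Summaries correspond to the two prefixes of \cite{strauss}.

\begin{lem}\label{lem:summary}
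The summary of the pointwise minimum of two functions can be computed from their summaries in constant time. Given the summaries of all $R_t(e,\cdot)$ and $A_{t-1}(q,\cdot)$, those of all $A_t(q,\cdot)$ can be computed in time $\OO(m)$.
\end{lem}

Thus, only the evaluation of \eqref{eq:R} remains.

\section{Efficient decoding of character classes}\label{sec:decoders}
\subsection{Viterbi search and the RegEx-Decoder}
The Viterbi search updates one value per class arc, character and position. It is always exact, and in the worst case it takes time of order $Tm|\Sigma|$.

The RegEx-Decoder selects the three most likely labels of each class in time $\OO(T\sigma)$. For each arc, it then retains the two most likely prefixes with distinct last labels. On automata without $\varepsilon$-arcs and with bounded degrees, the total time is $\OO(T(m+\sigma))$. We call this bound \emph{linear}. The next example shows that the guarantee stated for this decoder needs a correction.

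\begin{ex}\label{ex:failure}
Take the expression \texttt{[abc]}, $T=4$ and the following ratios $y_{t,l}/y_{t,\star}$:
\begin{center}
\begin{tabular}{ccccc}
\hline\hline
$t$&1&2&3&4\\\hline
\texttt a&0.1&0.1&2&10\\
\texttt b&0.1&4&0.9&3\\
\texttt c&0.1&3&0.8&0.1\\\hline\hline
\end{tabular}
\end{center}
We measure probabilities relative to the path which has only \nac{}s. The unique optimum is ${\star}{\star}\texttt{aa}$ with value $20$, and both (C1) and (C2) hold. At $t=3$, the prefixes ${\star}\texttt{bb}$, ${\star}\texttt{cc}$ and ${\star}{\star}\texttt a$ lie on the same arc of the extended automaton of \cite{strauss}. Their values are $3.6$, $2.4$ and $2$, so the last one is discarded. At $t=4$, the decoder prefers ${\star}\texttt{bbb}$ with value $10.8$ to ${\star}{\star}{\star}\texttt a$ with value $10$. It returns the wrong word.
\end{ex}

The proof of \cite[Theorem~7]{strauss} overlooks that a prefix which has just started its run can be displaced by two prefixes which continue older runs. We do not rely on that theorem.

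\subsection{Endpoint decoder}
By \eqref{eq:run}, the cost of a run splits into one term for its start and one for its end. Choose \emph{candidate sets} $\Gamma_t(C)\subseteq C$, and allow a run $(s,t,a)$ on the arc $e$ only if $a\in\Gamma_s(C_e)\cap\Gamma_t(C_e)$. Nothing is required between $s$ and $t$. Algorithm~\ref{alg:endpoint} stores the best start of a run of $a$ on $e$ in a register $H(e,a)$. The register keeps its value at no expense while $a$ is not a candidate.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{costs $c_{t,l}$, automaton $N$, candidate sets $\Gamma_t(C)$}
\Output{cheapest feasible path which uses only allowed runs}
\BlankLine
compute all $S_a(t)$ and the summaries of $A_0$\;
set all registers to $\infty$\;
\For{$t\leftarrow1$ \KwTo $T$}{
 \ForEach{class arc $e=(p,p')$}{
  \ForEach{$a\in\Gamma_t(C_e)$}{
   $H(e,a)\leftarrow\min\{H(e,a),\,A_{t-1}(p,\neg a)-S_a(t-1)\}$\;
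   $R_t(e,a)\leftarrow H(e,a)+S_a(t)$\;
  }
  form the summary of these values $R_t(e,a)$\;
 }
 compute the summaries of all $A_t(q,\cdot)$ by Lemma~\ref{lem:summary}\;
}
backtrack from $\min_{q\in F}\min_l A_T(q,l)$\;
\caption{EndpointDecoder}\label{alg:endpoint}
\end{algorithm}

\subsubsection*{Choice of the candidates}
Let $\Top(C,s,t)$ consist of the three characters $a\in C$ with the lexicographically smallest pairs $(w_a(s,t),a)$, or of all of $C$ if $|C|<3$. For an integer $L\ge1$, define
\begin{align*}
\Gamma^\star_t(C)&=\Top(C,t,t)\cup(B_t\cap C),\\
\Gamma^L_t(C)&=\bigcup_{0\le i<L}\big(\Top(C,t-i,t)\cup\Top(C,t,t+i)\big),
\end{align*}
where intervals which leave $[1,T]$ are skipped.

\begin{theo}\label{theo:endpoint}
Let $Y$ and $N$ be arbitrary.
\begin{enumerate}
\item[(a)] With the sets $\Gamma^\star_t$, Algorithm~\ref{alg:endpoint} computes a most likely feasible path and all prefix scores in time
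\[\OO\big(T\sigma+(1+\kappa)\,Tm\big).\]
\item[(b)] With the sets $\Gamma^L_t$, it takes time $\OO(LT(m+\sigma))$. If there are feasible paths whose runs have length at most $L$, it returns a feasible path which is at least as likely as each of them.
\end{enumerate}
Both bounds include the computation of the candidates.
\end{theo}

\begin{cor}\label{cor:either}
There is a single decoder with at most eleven candidates per arc and position and running time $\OO(T(m+\sigma))$ which is exact whenever (C1) \emph{or} (C2) holds.
\end{cor}

\begin{rem}
Part (a) assumes nothing about the unknown optimum, and its running time is linear whenever the average $\kappa$ is bounded. For instance, (C2) may fail arbitrarily at $T/|\Sigma|$ positions. Backtracking also yields the arc which reads each run, so capturing groups can be evaluated as in \cite{strauss}.
\end{rem}

\subsection{Arbitrary outputs}
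If the \nac{} is unlikely and the runs are long, Theorem~\ref{theo:endpoint} gains nothing over the Viterbi search. We now treat this case.

\subsubsection*{Exact speed-up}
The $(\min,+)$ product of two matrices is $(U\otimes U')(i,k)=\min_j\{U(i,j)+U'(j,k)\}$. In \eqref{eq:R}, all arcs with the same class see the same run costs, and position $t$ depends only on earlier positions. These arcs can therefore be processed together by matrix products, even if they follow each other in the automaton or lie on a cycle.

\begin{theo}\label{theo:minplus}
Let $0<\gamma\le1$ be fixed, and suppose that the $(\min,+)$ product of real $n\times n$ matrices can be computed in time $\OO(n^{2+\gamma})$. Then, for all $Y$ and $N$, a most likely feasible path and all prefix scores can be computed in time
\[
\OO\big(T(m+\sigma)\,\min\{m,|\Sigma|\}^{\gamma}\,\log^2|\Sigma'|\big).
\]
The same holds for Las Vegas algorithms and expected time.
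\end{theo}

By \cite[Theorem~2]{alman}, the $(\min,+)$ product of real $n\times n$ matrices has a Las Vegas algorithm with expected time $\OO(n^{2.998})$ which only adds, subtracts and compares real numbers. This gives:

\begin{cor}\label{cor:fast}
For all $Y$ and $N$, exact decoding is possible in expected time $\OO(T(m+\sigma)\min\{m,|\Sigma|\}^{0.998}\log^2|\Sigma'|)$.
\end{cor}

For $\sigma=\OO(m)$, this improves the worst case bound $Tm|\Sigma|$ by a power of $|\Sigma|$. Any better exponent for the product carries over.

\subsubsection*{Approximation}
If a small loss is acceptable, the power of $|\Sigma|$ disappears.

\begin{theo}\label{theo:approx}
For all $Y$, $N$ and $0<\epsilon\le1$, a feasible path $\pi$ with $c(\pi)\le(1+\epsilon)\,c(\pi^*)$ can be computed in time
\[
\OO\big(T(m+\sigma)\,(\epsilon^{-1}\log(2T)+\log|\Sigma'|)\big).
\]
\end{theo}

\begin{rem}
In terms of probabilities, the guarantee reads
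\[
\p(\pi)\ \ge\ \p(\pi^*)\left(\frac{\p(\pi^*)}{\p(\beta)}\right)^{\epsilon}\ \ge\ \p(\pi^*)^{1+\epsilon}.
\]
So the loss is small unless the expression fits the output very badly. Strau\ss\ et al.\ observed such behavior experimentally for their decoder.
\end{rem}

\section{Limits of the speed-up}\label{sec:limits}
One may ask whether both conditions can be dropped while the decoder stays exact and linear. The following reduction shows what this would require. It uses an expression without Kleene star in which only one class has more than one character.

\begin{theo}\label{theo:reduction}
Given real $n\times n$ matrices $U,U',U''$, one can construct in time $\OO(n^2)$ a decoding instance with $T,m,\sigma=\OO(n)$ such that, in further time $\OO(n^2)$,
\begin{enumerate}
\item[(a)] the prefix scores yield $U\otimes U'$, and
\item[(b)] $c(\pi^*)$ yields the minimum triangle weight $\min_{i,j,k}\{U(i,j)+U'(j,k)+U''(i,k)\}$.
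\end{enumerate}
\end{theo}

Let $\omega_\otimes$ be the infimum of all $\tau$ such that the real $(\min,+)$ product can be computed in time $\OO(n^\tau)$. Theorems~\ref{theo:minplus} and~\ref{theo:reduction}(a) together determine the dependence on the alphabet. We allow Las Vegas algorithms for both problems.

\begin{cor}\label{cor:exponent}
The infimum of all $\gamma\ge0$ for which all prefix scores can be computed in time $\OO(T(m+\sigma)|\Sigma|^\gamma)$ on every input equals $\omega_\otimes-2$.
\end{cor}

\begin{rem}
For a single optimal path, the converse is part (b). In these instances, $|\Sigma|$, $\kappa$ and all run lengths are $\OO(n)$. Replacing $1+\kappa$ or $L$ in Theorem~\ref{theo:endpoint} by its $\gamma$th power would thus solve the minimum weight triangle problem in time $\OO(n^{2+\gamma})$. A linear decoder which is always exact would solve it in time $\OO(n^2)$. No such algorithm is known, but we do not prove that none exists.
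\end{rem}

\section{Conclusion}
We considered the decoding of CTC outputs under regular expressions with character classes. Each of the two conditions of \cite{strauss} is sufficient by itself for exact decoding in linear time, and the condition on the \nac{} is needed only on average. Without any condition, a nearly optimal path can be found in nearly linear time, and the exact prefix scores are as hard as the $(\min,+)$ product.

Like those of \cite{strauss}, our results concern the most likely path and not the sum over all paths of a word. They are theoretical, and we report no experiments. The endpoint decoder and the approximation use only elementary data structures. Corollary~\ref{cor:fast}, on the other hand, inherits the very large constants of \cite{alman}. It remains open whether a single optimal path admits a smaller exponent than the table of all prefix scores.

\section*{Appendix}
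\begin{proof}[Proof of Lemma~\ref{lem:summary}]
Let $h=\min\{f,f'\}$, and let $(h(l),l)$ belong to the summary of $h$, say with $h(l)=f(l)$. A label which precedes $l$ with respect to $f$ also precedes it with respect to $h$. Hence, the pair belongs to the summary of $f$. Moreover, every pair $(v,l')$ of the two given summaries has $v\ge h(l')$. So we obtain the summary of $h$ by keeping the best given pair of each label and taking the two smallest of these.

States in one strongly connected component of the $\varepsilon$-arcs have the same function $A_t(q,\cdot)$. We merge each $R_t(e,\cdot)$ into the component of the head of $e$ and pass the summaries along the $\varepsilon$-arcs in topological order. This evaluates \eqref{eq:Achar} with $\OO(m)$ merges. One more merge per state adds \eqref{eq:Anac}.
\end{proof}

Whenever we work with summaries, each stored value carries a pointer to a record of its last run or \nac{}, and this record points to the preceding one. This has constant overhead and allows backtracking in time $\OO(T)$.

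We will use the following \emph{substitution} twice. Suppose that a run $(s,t,a)$ is read by $e$ and that three distinct characters of $C_e$ are given. One of them differs from both neighboring labels $\pi_{s-1}$ and $\pi_{t+1}$, as far as these exist. Writing it on $[s,t]$ gives a parse with the same walk, the same run intervals and the same \nac{}s.

\begin{lem}\label{lem:exchange}
Fix a length, an end state and $L\in\{1,2,\dots\}\cup\{\infty\}$. Consider the parses of this length and end state whose runs have length at most $L$. If there are any, then one of least cost has the following properties for every run $(s,t,a)$ and the arc $e$ which reads it:
\begin{enumerate}
\item[(i)] $a\in\Top(C_e,s,t)$,
\item[(ii)] if $s<t$, then $a\in B_s\cap B_t$.
\end{enumerate}
\end{lem}
\begin{proof}
Among the parses of least cost, take those with the most \nac{}s. Among these, take one which minimizes the sum over all runs of the number of the run's character.

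Suppose that (i) fails. Then $\Top(C_e,s,t)$ has three elements. Each of them has a smaller cost on $[s,t]$ than $a$, or the same cost and a smaller number. The substitution contradicts the choice of the parse.

Suppose that $s<t$ and $a\notin B_s$. Replace $\pi_s$ by $\star$. The run becomes shorter but does not vanish, so the word is unchanged. The cost does not increase and there is one more \nac{}, again a contradiction. The same argument applies at $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:endpoint}]
First let the candidate sets be arbitrary. Put $g_e(s,t,a)=w_a(s,t)$ if $a\in\Gamma_s(C_e)\cap\Gamma_t(C_e)$, and $g_e(s,t,a)=\infty$ otherwise. Assume that the summaries of $A_0,\dots,A_{t-1}$ are correct. After the updates at position $t$, the registers of $e=(p,p')$ satisfy
\[
H(e,a)=\min\{A_{s-1}(p,\neg a)-S_a(s-1): s\le t,\ a\in\Gamma_s(C_e)\}.
\]
By \eqref{eq:run}, $H(e,a)+S_a(t)$ is the value \eqref{eq:R} for $a\in\Gamma_t(C_e)$. For all other labels that value is $\infty$. By Lemma~\ref{lem:summary}, the summaries of $A_t$ are correct as well. Thus, for each length and end state, the algorithm finds a cheapest parse with allowed runs.

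An arc $e$ needs registers only for the characters which occur in some $\Gamma_t(C_e)$. We number these characters once per class and store the registers in arrays. Including the initialization, the time is
\begin{equation}\label{eq:time}
\OO\Big(T(m+\sigma)+\sum_e\sum_t|\Gamma_t(C_e)|\Big).
\end{equation}

(a) Take the parse of Lemma~\ref{lem:exchange} with $L=\infty$. Its runs of length one are allowed by (i), and its longer runs by (ii). Hence, $\min_lA_t(q,l)=V_t(q)$ for all $t$ and $q$. One scan of each class per position finds the candidates in time $\OO(T\sigma)$. Since $|\Gamma^\star_t(C)|\le3+|B_t|$, the bound follows from \eqref{eq:time}.

(b) Take the parse of Lemma~\ref{lem:exchange} for the given $L$. If $t-s<L$, then $\Top(C,s,t)\subseteq\Gamma_s^L(C)\cap\Gamma_t^L(C)$, so all its runs are allowed by (i). There are at most $LT$ such intervals, so the candidates are found in time $\OO(LT\sigma)$. Since $|\Gamma^L_t(C)|\le3(2L-1)$, the bound again follows from \eqref{eq:time}.
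\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:either}]
Use $\Gamma^2_t(C)$, and add $B_t\cap C$ at the positions with $|B_t|\le2$. These sets have at most $9+2$ elements. Enlarging the candidate sets only allows more runs. Under (C1), Theorem~\ref{theo:endpoint}(b) therefore gives exactness. Under (C2), the sets contain $\Gamma^\star_t(C)$, and part (a) applies.
\end{proof}

For Theorem~\ref{theo:minplus}, we first solve a problem in which neighboring runs do not interfere. The dyadic schedule is the one known from on-line multiplication \cite{fischer}.

\begin{lem}\label{lem:online}
Assume the hypothesis of Theorem~\ref{theo:minplus}. Let $n_1,n_2\ge1$ and $D\subseteq\Sigma$ with $|D|\le n_2$, and let all $S_a(t)$ be known. Suppose that the columns of an $n_1\times T$ matrix $\xi$ over $\mathbb R\cup\{\infty\}$ arrive one by one. Then the columns of
\[
\eta(e,t)=\min_{s\le t}\min_{a\in D}\{\xi(e,s)-S_a(s-1)+S_a(t)\}
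\]
can be computed in total time $\OO(T(n_1+n_2)\min\{n_1,n_2\}^\gamma)$, where column $t$ of $\eta$ is returned before column $t+1$ of $\xi$ is read.
\end{lem}
\begin{proof}
We may assume $D\neq\emptyset$. Rectangular products are padded and cut into square ones. Infinite entries cause no difficulty: if all finite entries have absolute value at most $M$, where $M>0$, we replace $\infty$ by $4M$ and read results above $2M$ as $\infty$.

Let $b$ be the largest power of two with $b\le\min\{n_1,n_2\}$, and cut the positions into blocks of length $b$. For intervals $I$ and $J$, let $S^-_I$ be the $I\times D$ matrix with entries $-S_a(s-1)$ and $S^+_J$ the $D\times J$ matrix with entries $S_a(t)$. Positions beyond $T$ are omitted. We keep a running minimum for each $\eta(e,t)$ and distinguish three kinds of pairs $s\le t$.
\begin{enumerate}
\item $s=t$. When column $t$ arrives, we compute $\min_{a\in D}c_{t,a}$ and add it to this column. This takes time $\OO(n_1+n_2)$ per position.

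\item $s<t$ in the same block. Halve the blocks recursively. Exactly one of the resulting intervals has $s$ in its left half $I$ and $t$ in its right half $J$. As soon as the columns in $I$ have arrived, we compute
\[
\xi(\cdot,I)\otimes(S^-_I\otimes S^+_J).
\]
This covers all pairs in $I\times J$. For $|I|=\ell\le b$, it needs $\OO((n_1+n_2)/\ell)$ products of size $\ell$, and hence time $\OO((n_1+n_2)\ell^{1+\gamma})$. There are at most $T/\ell$ complete left halves of length $\ell$. Since $\gamma>0$, the sum over all powers of two $\ell<b$ is $\OO(T(n_1+n_2)b^\gamma)$.

\item $s$ in an earlier block than $t$. We maintain the matrix $H$ whose entry $H(e,a)$ is the minimum of $\xi(e,s)-S_a(s-1)$ over all $s$ in completed blocks. It is created when the first block is complete. After a block $I$, we update it with $\xi(\cdot,I)\otimes S^-_I$ and compute $H\otimes S^+_J$ for the next block $J$. Since $\min\{n_1,n_2\}<2b$, this needs $\OO((n_1+n_2)/b)$ products of size $b$. There are at most $T/b$ complete blocks, so the time is again $\OO(T(n_1+n_2)b^\gamma)$.
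\end{enumerate}
In each case, the pair $(s,t)$ is covered by the time column $t$ is due.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:minplus}]
We use the true costs $g_e(s,t,a)=w_a(s,t)$, so $\min_lA_t(q,l)=V_t(q)$.

Write the numbers of the labels in binary. For each digit and each of its two values, form the set of labels which have this value at this digit. The family $\mathcal K$ of these $\OO(\log|\Sigma'|)$ sets covers $\Sigma'$. Distinct labels differ in some digit, so the members of $\mathcal K$ which avoid $a$ have the union $\Sigma'\setminus\{a\}$. With $f(K)=\min_{l\in K}f(l)$, this means
\begin{equation}\label{eq:profile}
f(\neg a)=\min\{f(K):K\in\mathcal K,\ a\notin K\}.
\end{equation}
In place of the summary of $f$, we store its \emph{profile} $(f(K))_{K\in\mathcal K}$. Profiles are merged componentwise. As in Lemma~\ref{lem:summary}, the equations \eqref{eq:Achar} and \eqref{eq:Anac} then take time $\OO(m\log|\Sigma'|)$ per position.

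Fix a class $C$, and let $m_C$ be the number of its arcs. For such an arc $e=(p,p')$ and $K'\in\mathcal K$, we get from \eqref{eq:R} and \eqref{eq:profile}
\[
R_t(e,K')=\min_{K\in\mathcal K}\ \min_{s\le t}\ \min_{a\in(C\cap K')\setminus K}\big\{A_{s-1}(p,K)-S_a(s-1)+S_a(t)\big\}.
\]
For each pair $(K,K')$, the two inner minima are an instance of Lemma~\ref{lem:online} with $n_1=m_C$, $n_2=|C|$, $D=(C\cap K')\setminus K$ and $\xi(e,s)=A_{s-1}(p,K)$. We run all instances for all classes side by side. The profiles of $A_{t-1}$ supply their columns $t$. Their answers give the profiles of $R_t$, and these give the profiles of $A_t$. Since $\sum_C(m_C+|C|)\le m+\sigma$ and $\min\{m_C,|C|\}\le\min\{m,|\Sigma|\}$, the total time is as claimed. For a Las Vegas product, the expected times add up.

It remains to recover a path from the stored profiles. A step of the backtracking is given by a length $t$, a state $q$ and possibly one forbidden last character. Its target value is the minimum of $A_t(q,\cdot)$ over the permitted labels, which the profile provides. We start at $T$ in a best final state with nothing forbidden, and we stop at $t=0$.

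If the target equals \eqref{eq:Anac}, we write $\star$ at $t$ and continue at $(t-1,q)$ with nothing forbidden. Otherwise, a backward search along the $\varepsilon$-arcs finds an arc $e=(p,p')$ as in \eqref{eq:Achar} for which the minimum of $R_t(e,\cdot)$ over the permitted labels equals the target. We try $s=t,t-1,\dots$, each with all permitted $a\in C_e$, until $A_{s-1}(p,\neg a)+w_a(s,t)$ equals the target. We write $a$ on $[s,t]$ and continue at $(s-1,p)$ with $a$ forbidden. This step takes time $\OO((m+(t-s+1)|\Sigma|)\log|\Sigma'|)$. The runs are disjoint, so the whole backtracking takes time $\OO(T(m+|\Sigma|)\log|\Sigma'|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:approx}]
We round the costs of runs up to geometrically growing thresholds, as Ferragina et al.\ \cite{ferragina} do for text partitioning. The range of the thresholds comes from a bottleneck problem, as in Tatti's segmentation scheme \cite{tatti}.

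\emph{Decoding with thresholds.} Let $\Theta\subset[0,\infty)$ be finite and nonempty. For $\theta\in\Theta$, let $\rho_a(t,\theta)$ be the least $s\in\{1,\dots,t+1\}$ with $w_a(s,t)\le\theta$, where $w_a(t+1,t)=0$. The costs are nonnegative. Therefore, $w_a(s,t)\le\theta$ holds exactly for $s\ge\rho_a(t,\theta)$, and $\rho_a(t,\theta)$ is nondecreasing in $t$.

For each class $C$, each $t$ and each $\theta$, \emph{select} three characters $a_1,a_2,a_3\in C$ with the smallest values of $\rho_a(t,\theta)$, in increasing order of these values. If $|C|<3$, select all of $C$. With one moving pointer per character and threshold, this takes time $\OO(|\Theta|T\sigma)$. Let $g_e(s,t,a)$ be the least $\theta\in\Theta$ such that $w_a(s,t)\le\theta$ and $a$ is selected for $(C_e,t,\theta)$, or $\infty$ if there is none.

For $e=(p,p')$, the function $R_t(e,\cdot)$ is now the pointwise minimum, over all $\theta$ and $i$, of the function which has the value
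\[
\theta+\min\{A_{s-1}(p,\neg a_i):\rho_{a_i}(t,\theta)\le s\le t\}
\]
at $a_i$ and is infinite elsewhere. This value can be read from the merged summary of the functions $A_{s-1}(p,\cdot)$ in the window $\rho_{a_i}(t,\theta)\le s\le t$. The character $a_i$ may change with $t$. However, the left end of the window is the $i$th smallest value of a family of nondecreasing functions, so it never moves left.

For each $(e,\theta,i)$, we store the window in the usual queue made of two stacks. Every entry carries the merged summary of itself and the entries below it. Each element is pushed and popped at most twice, and a query merges the two top summaries. By Lemma~\ref{lem:summary}, we thus find a feasible parse of least charge in time $\OO(|\Theta|T(m+\sigma))$.

\emph{Bound on the charge.} Take a feasible parse, and suppose that each run $(s,t,a)$ is assigned a threshold $\theta\ge w_a(s,t)$ from $\Theta$. We claim that the least charge is at most the sum of these thresholds and the costs of the \nac{}s.

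Treat the runs one after another. Let $(s,t,a)$ be read by $e$ and have the threshold $\theta$. If $a$ is selected for $(C_e,t,\theta)$, the charge of the run is at most $\theta$. Otherwise, there are three selected characters, and they satisfy $\rho_{a_i}(t,\theta)\le\rho_a(t,\theta)\le s$. The substitution replaces $a$ by one of them. Afterwards, the run has charge at most $\theta$, and no other charge has changed. This proves the claim. So far, we have used no property of the costs except nonnegativity.

\emph{Choice of the thresholds.} Let $\mu$ be the minimum of $\max_tc_{t,\pi_t}$ over all feasible paths. Then
\[
\mu\le c(\pi^*)\le T\mu.
\]
To test whether $\mu\le\tau$, replace all costs above $\tau$ by $1$ and all others by $0$, and decode with $\Theta=\{0\}$. By the claim, and because charges are at least costs, the least charge is $0$ if and only if $\mu\le\tau$. Sorting the $T|\Sigma'|$ costs and a binary search therefore find $\mu$ in time $\OO(T(m+\sigma)\log(T|\Sigma'|))$. If $\mu=0$, the test with $\tau=0$ returns an optimal path.

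Otherwise, let $\delta=\epsilon/2$ and $\theta_j=((1+\delta)^j-1)\mu/T$. Let $\Theta$ consist of $\theta_0=0,\theta_1,\dots$ up to the first value which is at least $T\mu$. Then $|\Theta|=\OO(\epsilon^{-1}\log(2T))$. Since $\theta_{j+1}=(1+\delta)\theta_j+\delta\mu/T$, every $w\in[0,T\mu]$ has a threshold $\theta$ with $w\le\theta\le(1+\delta)w+\delta\mu/T$. The path $\pi^*$ has at most $T$ runs, each of cost at most $T\mu$. By the claim, the returned path has charge, and hence cost, at most
\[
(1+\delta)\,c(\pi^*)+\delta\mu\le(1+\epsilon)\,c(\pi^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:reduction}]
After adding a constant to all entries, we may assume that they lie in $[0,M]$ for some $M>0$. Let $T=2n+1$ and $\Sigma=\{x_i,a_i,z_i:1\le i\le n\}$, and take the expression
\[
x_1[a_1\cdots a_n]z_1\ \big|\ \cdots\ \big|\ x_n[a_1\cdots a_n]z_n.
\]
Its automaton consists of $n$ chains of three arcs which start at $q_0$. Let $q_i$ be the state after the second arc of chain $i$. Clearly, $m,\sigma=\OO(n)$.

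For each character $l$, put $\varphi_l(0)=0$ and define the other values as follows:
\begin{center}
\begin{tabular}{lccc}
\hline\hline
&$1\le t\le n$&$t=n+k,\ 1\le k\le n$&$t=T$\\\hline
$\varphi_{x_i}(t)$&$U(i,t)$&$6M$&$6M$\\
$\varphi_{a_h}(t)$&$-U'(t,h)$&$0$ if $h=k$, else $M$&$M$\\
$\varphi_{z_i}(t)$&$-6M$&$-U''(i,k)$&$0$\\\hline\hline
\end{tabular}
\end{center}
Let $d_{t,l}=\varphi_l(t)-\varphi_l(t-1)$ for characters and $d_{t,\star}=18M$. Let $y_{t,l}$ be proportional to $\exp(-d_{t,l})$. Then $c_{t,l}=d_{t,l}-\min_{l'}d_{t,l'}$, and all costs are computed in time $\OO(n^2)$. The cost of a path differs from its \emph{value} $\sum_td_{t,\pi_t}$ by a known constant which depends only on its length. So it suffices to determine least values.

A run $(s,t,l)$ has the value $\varphi_l(t)-\varphi_l(s-1)$. This is at least $-6M$ for $l=x_i$ or $l=z_i$, and at least $-2M$ for $l=a_h$. A parse contains at most one run of each of the three kinds. Hence, every parse with a \nac{} has value at least $18M-14M=4M$.

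(a) Let $t=n+k$ with $1\le k\le n$. A path of length $t$ without \nac{}s whose word leads to $q_i$ consists of $x_i$ on $[1,j]$ and some $a_h$ on $[j+1,t]$, where $1\le j<t$. If $j>n$, its value is at least $6M-2M=4M$. If $j\le n$, its value is
\[
U(i,j)+U'(j,h)+\begin{cases}0&\text{if }h=k,\\ M&\text{else.}\end{cases}
\]
The entries of $U'$ lie in $[0,M]$, so $h=k$ is optimal. The minimum over $j\le n$ is $(U\otimes U')(i,k)\le2M$, which is below $4M$. Thus, $V_{n+k}(q_i)$ equals $(U\otimes U')(i,k)$ up to the known constant.

(b) In a feasible path without \nac{}s, some $z_i$ occupies $[t+1,T]$ with $2\le t\le2n$. If $t\le n$, this run has the value $6M$, and the first run has a nonnegative value. The total is then at least $4M$. If $t=n+k$, the last run has the value $U''(i,k)$. By (a), the least total among these paths is
\[
\min_{i,k}\{(U\otimes U')(i,k)+U''(i,k)\}\le3M.
\]
This is below $4M$, so it is the least value of all feasible paths. It is also the minimum triangle weight.
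\end{proof}

\end{document}
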